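# Optimal start times with general time windows and convex traveling time costs: a subquadratic algorithm for integral data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once the route of a vehicle is fixed, the start times of its services must be chosen to minimize the sum of time window and traveling time costs. Hashimoto, Ibaraki, Imahori and Yagiura solved this problem for piecewise linear costs, where the traveling time costs are convex and the time window costs may be non-convex and discontinuous. In the worst case their bound is cubic in the total number $N$ of linear pieces. We give an exact deterministic algorithm that takes $O(N^{3/2}\,\mathrm{polylog}(NU))$ time when all breakpoints, slopes and intercepts are integers of absolute value at most $U$. For real data we obtain $O(N^2\log^2N)$ arithmetic operations. We also show that any exponent below $3/2$ for integral data would yield a truly subcubic algorithm for negative triangle detection.

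*Keywords:* Dynamic programming; General time windows; Flexible traveling time; Infimal convolution; Data structures

## 1. Introduction

In vehicle routing with soft time constraints, the cost of a route is not determined by the order of its customers alone. One must also decide when each service starts. This is the *optimal start time problem* (OSTP). Similar problems arise in machine scheduling and regression; see the survey by Vidal et al. [12].

Ibaraki et al. [6] and Sourd [9] gave dynamic programming algorithms for non-convex piecewise linear costs of start or completion times. Hashimoto et al. [5] attached a cost function to each traveling time as well. They proved that OSTP is then NP-hard, and solved it in

$$O\bigl(n(\Delta_p+\widehat\Delta_p\Delta_q)\bigr)\tag{1}$$

time when the traveling time costs are convex [5, Section 3.3]. Here $n$ is the number of start times, $\Delta_p$ and $\Delta_q$ count the linear pieces of the time window and traveling time costs, and $\widehat\Delta_p$ counts the convex intervals of the former. With $N=\Delta_p+\Delta_q$, bound (1) is of order $N^3$ even if every function has a constant number of pieces. We know of no better published bound in this generality.

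Special cases are easier. If all costs are convex, balanced search trees give near-linear time (Tseng and Luo [10]). For non-convex costs with constantly many pieces and weighted absolute differences, Kolmogorov et al. [7] gave an $O(n^2)$ algorithm. Boneh et al. [3] maintain a non-convex function in polylogarithmic amortized time under range additions of linear functions and convolutions with a function that is linear on a half-line. General convex traveling time costs have pieces of bounded length, and these cause a further difficulty. If one customer has $K$ distant time windows and the next traveling time cost has $K$ pieces, a single function of the dynamic program can have $K^2$ pieces.

In this paper we prove three results for the convex traveling time costs of [5].

- The main result (Theorem 3.3) is that OSTP with integral data bounded by $U$ can be solved in $O(N\min\{n,\sqrt N\}\,\mathrm{polylog}(NU))$ time. This can be less than the time needed to write down one function of the dynamic program.
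- For real data, the factor $n$ in (1) can be replaced by $\log^2N$ (Theorem 3.2).
- Negative triangle detection on $\nu$ vertices reduces to OSTP with integral data and $N=O(\nu^2)$ (Theorem 3.1).

The main algorithm keeps the idea of [5] of splitting each function into convex parts, but stores neither the pieces nor the current boundaries of these parts. The key fact is that the disappearance of a part can be detected with polylogarithmically many linear certificates. Working with certificates follows kinetic data structures [2]. We monitor them by the slack-splitting method of distributed counting [4], as applied to ranges by Qiao et al. [8]. Convex conjugates and square-root decomposition are used as standard tools.

## 2. Problem

Let $p_h$ and $q_h$, $h=1,\dots,n$, be the time window and traveling time cost functions along a route, the last index standing for the return to the depot. OSTP is

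$$\text{minimize}\quad\sum_{h=1}^np_h(s_h)+\sum_{h=1}^nq_h(s_h-s_{h-1})\qquad\text{subject to}\quad s_0=0.$$

As in [5], all functions are non-negative, piecewise linear, lower semicontinuous and equal to $+\infty$ for negative arguments, and their pieces are listed explicitly. A piece may be a single point or have value $+\infty$. **Every $q_h$ is convex throughout the paper.** A solution is *feasible* if its cost is finite.

Let $\delta(g)$ be the number of pieces of $g$, and $\widehat\delta(g)$ the least number of intervals into which the line can be split so that $g$ is convex on each. Then $\Delta_p=\sum_h\delta(p_h)$, $\widehat\Delta_p=\sum_h\widehat\delta(p_h)$ and $\Delta_q=\sum_h\delta(q_h)$.

An instance has *integral data* if all breakpoints, and the slopes and intercepts of all finite pieces, are integers. We let $U\ge1$ bound their absolute values. The notation $\tilde O$ hides factors polynomial in $\log(NU)$. We write $x^+=\max\{x,0\}$, and $[P]$ is 1 if $P$ holds and 0 otherwise.

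The optimal value is $\min_tf_n(t)$, where $f_0(0)=0$, $f_0(t)=+\infty$ for $t\ne0$, and

$$f_h(t)=p_h(t)+\min_{t'}\{f_{h-1}(t')+q_h(t-t')\}.\tag{2}$$

The following variant of [5, Lemma 3.1] is proved in the Appendix.

**Lemma 2.1.** *Let $T$ be at least $n$ times the largest breakpoint. A feasible instance has an optimal solution in $[0,T]^n$, which can be chosen integral if all breakpoints are integers.*

## 3. Optimal start times of services

We give the reduction in Section 3.1 and the algorithm for real data in Section 3.2. Section 3.3, which is independent of both, develops the main algorithm.

### 3.1. Reduction from negative triangle detection

Let $\mu\le\nu$, and let $a_{ij},b_{ik},c_{jk}$ ($1\le i,j\le\nu$, $1\le k\le\mu$) be integers of absolute value at most $R$, where $R\ge1$. A *negative triangle* is a triple $(i,j,k)$ with $a_{ij}+b_{ik}+c_{jk}<0$.

**Theorem 3.1.** *Deciding whether a negative triangle exists reduces, in $O(\nu^2)$ arithmetic operations, to one OSTP instance with integral data, $n=\mu+1$, $N=O(\nu^2)$ and $U=(2\nu R)^{O(1)}$.*

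**Proof.** Denote the start times by $t_0,\dots,t_\mu$. Put $o_{ij}=(\mu\nu+2)(\nu i+j)$ and call $[o_{ij},o_{ij}+\mu\nu+1]$ *lane* $(i,j)$. The lanes are disjoint.

The first traveling time cost is zero on $[0,\infty)$, and the time window cost of $t_0$ is finite only on the intervals $[o_{ij},o_{ij}+1]$. For $k\ge1$, the cost of $t_k-t_{k-1}$ is finite only on $[0,\nu]$, is zero at 0, and has slope $4Rm+c_{mk}$ on $[m-1,m]$. It is convex and non-negative. Every feasible solution stays in one lane.

Put $\theta_{ijk}=a_{ij}+b_{ik}-4Rj$ for $1\le k\le\mu$, and $\theta_{ij0}=\theta_{ij,\mu+1}=0$. Let

$$E_{ij}=\sum_{k=1}^\mu\sum_{m=1}^{j-1}\bigl(4R(m-j)+a_{ij}+b_{ik}+c_{mk}\bigr).$$

Prefix sums give all $E_{ij}$ in $O(\nu^2)$ operations. In lane $(i,j)$, the finite time window cost of $t_k$ is

$$Z+(\theta_{ijk}-\theta_{ij,k+1})\,t_k-[k=0]\,E_{ij},$$

where $Z=(2\nu R)^{O(1)}$ makes all costs non-negative. For $0<k<\mu$ this expression does not depend on $j$, so one closed piece covers all lanes with the same $i$. Elsewhere the costs are $+\infty$. Hence $N=O(\nu^2)$.

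In lane $(i,j)$ the time window costs sum to $(\mu+1)Z-E_{ij}+\sum_{k=1}^\mu\theta_{ijk}(t_k-t_{k-1})$. The traveling times can therefore be optimized separately, and the $k$th contributes

$$\sum_{m=1}^\nu\min\{0,\;4R(m-j)+a_{ij}+b_{ik}+c_{mk}\}.$$

The terms with $m>j$ vanish. Those with $m<j$, summed over $k$, equal $E_{ij}$. The optimal value is thus

$$(\mu+1)Z+\min_{i,j}\sum_k\min\{0,a_{ij}+b_{ik}+c_{jk}\},$$

which is below $(\mu+1)Z$ exactly when a negative triangle exists. □

With $\mu=\nu$, an $\tilde O(N^c)$ algorithm for OSTP, $c\ge1$, detects negative triangles in $\tilde O(\nu^{2c})$ time. The latter problem is subcubically equivalent to all-pairs shortest paths [11], and its first truly subcubic algorithm was obtained only in 2026, by algebraic methods [1]. Theorem 3.1 does not prove that the exponent $3/2$ is optimal. It shows that lowering the exponent requires a result of that kind.

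### 3.2. A near-quadratic algorithm for real data

**Theorem 3.2.** *OSTP with convex traveling time costs and real data can be solved with $O((\Delta_p+\widehat\Delta_p\Delta_q)\log^2N)$ arithmetic operations and comparisons.*

**Proof.** Restrict all input functions to $[0,T]$ by Lemma 2.1. An *arc* is a continuous convex piecewise linear function on a compact interval, equal to $+\infty$ outside it. A *chain* is a list of arcs, each ending no later than the next begins, and represents their pointwise minimum. By lower semicontinuity, $p_h$ is a chain of at most $\widehat\delta(p_h)$ arcs.

We keep $f_h$ as a chain of $O(\widehat\Delta_p)$ arcs with $O(N)$ pieces each. The lengths and slopes of an arc are stored in a balanced tree with subtree sums and delayed slope additions. Evaluation, splitting, insertion of a piece and addition to a range of slopes then take $O(\log N)$ time.

*Convolution.* Let $F_1,\dots,F_K$ be the arcs of $f_{h-1}$ and $e_i(t)=\min_x\{F_i(x)+q_h(t-x)\}$. The arc $e_i$ is obtained by merging the pieces of $F_i$ and $q_h$ in order of slope [5, proof of Theorem 3.3]. This takes $\delta(q_h)$ insertions.

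*Lower envelope.* For $x\le y$ and $t<t'$, convexity gives $q_h(t-x)+q_h(t'-y)\le q_h(t'-x)+q_h(t-y)$. Hence $e_i(t)+e_j(t')\le e_i(t')+e_j(t)$ for $i<j$, and so

$$e_j(t)<e_i(t),\quad t<t',\quad e_i(t')<\infty\quad\Longrightarrow\quad e_j(t')<e_i(t').\tag{3}$$

We add $e_1,\dots,e_K$ in turn to an initially empty chain. If the chain is empty, append $e_j$. Otherwise let its last arc $\varphi$ be a restriction of $e_i$ with left end $a$.

- If $e_j(a)<\varphi(a)$, then $e_j\le\varphi$ by (3). Delete $\varphi$ and repeat.
- Otherwise (3) shows that $e_j$ is not needed for $t\le a$. Let $\theta=\inf\{t>a:e_j(t)<\varphi(t)\}$. Keep $\varphi$ on $t\le\theta$ and append $e_j$ on $t\ge\theta$, or discard $e_j$ if $\theta=\infty$.

Since $\varphi-e_j$ is non-decreasing on the common domain, binary search over the breakpoints finds $\theta$ in $O(\log^2N)$ time. The resulting chain has at most $K$ arcs.

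*Addition of $p_h$.* At each end of an arc of $p_h$, split the chain and create a one-point arc with the value of $f_h$ there. Between consecutive such points, $p_h$ is infinite or agrees with one arc. We accordingly delete the arcs there, or add this arc to them piece by piece. This takes $O((K+\delta(p_h))\log N)$ time and creates $O(\widehat\delta(p_h))$ arcs.

To recover the start times, undo the updates in reverse order. Given $s_h$, minimize each convex function $F_i(x)+q_h(s_h-x)$ by binary search and take the best $x$ as $s_{h-1}$. The total time is $O((\Delta_p+\widehat\Delta_p\Delta_q)\log N+n\widehat\Delta_p\log^2N)$, and $n\le\Delta_q$. □

### 3.3. A subquadratic algorithm for integral data

**Theorem 3.3.** *For OSTP with convex traveling time costs and integral data bounded by $U$, a deterministic algorithm finds optimal start times, or reports infeasibility, in*

$$O\bigl(N\min\{n,\sqrt N\}\,\mathrm{polylog}(NU)\bigr)$$

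*time. All numbers it uses have $O(\log(NU))$ bits.*

The proof occupies the rest of this section and Section 4.

#### 3.3.1. Steps and additions

Let $T=nU$. By Lemma 2.1 we consider integer times only and restrict each $q_h$ to $[0,T]$. We replace the infinite values of each $p_h$ by $M=2nU(T+1)+1$. A feasible solution in $[0,T]^n$ costs less than $M$. Conversely, a solution of modified cost less than $M$ is feasible and has the same original cost. It therefore suffices to solve the modified instance.

Let $d_h$ be the least argument at which $q_h$ is finite; if there is none, the instance is infeasible. In stage $h$ of recursion (2) we use the variable $x=t-(d_1+\dots+d_h)$ and move the constant $q_h(d_h)$ into $p_h$. Consider two operations on a function $f$ on the integers.

- A *step* of slope $\gamma$ replaces $f$ by $f'(x)=\min\{f(x),\,f(x-1)+\gamma\}$.
- An *addition* at $z$ adds a linear function $\alpha x+\beta$ to $f(x)$ for all $x\ge z$.

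A *slide* $(\gamma,L)$ is a sequence of $L$ steps of slope $\gamma$.

By convexity, $q_h(d_h+j)-q_h(d_h)$ is the sum of the $j$ smallest unit increments of $q_h$. Thus the convolution in (2) consists of one slide for each piece of $q_h$, taken in increasing order of slope. Adding $p_h$ consists of one addition for each piece, in increasing order of $z$. The whole recursion is a sequence of $O(N)$ slides and additions, starting from $f=f_0$.

From now on, functions take integer values on a bounded interval of integers, their *domain*, and are $+\infty$ elsewhere. A prime denotes the result of a step. For convex $g$ and an integer $u$, let

$$g^*(u)=\max_x\{ux-g(x)\},$$

and let $\xi_g(u)$ be the smallest maximizer.

**Lemma 3.1.** *Let $g$ be convex and apply a step of slope $\gamma$.*

(a) *We have $g(x)<g(x-1)+\gamma$ if and only if $x\in\operatorname{dom}g$ and $x\le\xi_g(\gamma)$. Moreover, $g'(x)=g(x)$ for $x\le\xi_g(\gamma)$, and $g'(x)=g(x-1)+\gamma$ otherwise.*

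(b) *The function $g'$ is convex, $\xi_{g'}(u)=\xi_g(u)+[\gamma<u]$, and $(g')^*(u)=g^*(u)+(u-\gamma)^+$.*

(c) *The maximizers of $ux-g(x)$ form the interval $[\xi_g(u),\xi_g(u+1)]$, and $\xi_g(u)=g^*(u)-g^*(u-1)$.*

**Proof.** The finite differences $g(x)-g(x-1)$ are non-decreasing integers. So $\xi_g(u)$ is the left end of the domain plus the number of differences less than $u$. This gives (a) and the first claim of (c). The second follows because $\xi_g(u)$ is a maximizer for both $u-1$ and $u$. By (a), a step inserts $\gamma$ into the sorted list of differences, which gives the first two claims of (b). The last is immediate from the definition of a step. □

#### 3.3.2. Cells

We partition the domain of $f$ into intervals called *cells*, starting with the single cell $\{0\}$.

A step of slope $\gamma$ changes the cell $X=[l,r]$ into $X'=[l',r']$, where

$$l'=l+[f(l-1)+\gamma\le f(l)],\qquad r'=r+[f(r)+\gamma\le f(r+1)].\tag{4}$$

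These intervals partition the new domain. We regard $X'$ as the same cell as $X$, and delete it if it is empty. The first and last cells never become empty.

Before an addition at $z$, each of $z-1$ and $z$ that lies in the domain is cut out as a one-point cell. These cells, and the remaining parts of the cells they came from, count as *new* cells. Only $O(N)$ cells are ever created.

We say that a convex function $G$ *fits* $X=[l,r]$ if $G=f$ on $X$, and $G\ge f$ at $l-1$ and $r+1$. A pair $(A,G)$ is *separated at $c$* if

$$A(x)\le G(x)\quad(x\le c),\qquad G(x)+1\le A(x)\quad(x>c),$$

where $\infty+1=\infty$.

**Lemma 3.2.** *Consider a step of slope $\gamma$.*

(a) *If $G$ fits $X$ and $X'\ne\emptyset$, then $G'$ fits $X'$. Moreover,*

$$l'=l\ \Rightarrow\ l\le\xi_G(\gamma),\qquad r'=r+1\ \Rightarrow\ r+1>\xi_G(\gamma).\tag{5}$$

(b) *Suppose that $G$ fits $X$, that $A$ fits its left neighbor, and that $(A,G)$ is separated at $l-1$. Then $(A',G')$ is separated at $l'-1$, even if either cell becomes empty.*

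**Proof.** (a) Since $G\ge f$ on $[l-1,r+1]$, we have $G'\ge f'$ on $[l,r+1]$. For $x\in X'$, rule (4) shows that the minimum defining $f'(x)$ is attained at an argument in $X$. Hence $G'=f'$ on $X'$. It remains to check the point $l-1$ when $l'=l$, and the point $r+2$ when $r'=r+1$.

If $l'=l$, then $G(l)=f(l)<f(l-1)+\gamma\le G(l-1)+\gamma$. Lemma 3.1(a) gives $l\le\xi_G(\gamma)$, and so

$$G'(l-1)=G(l-1)\ge f(l-1)\ge f'(l-1).$$

If $r'=r+1$, then $G(r)+\gamma\le f(r+1)\le G(r+1)$. Hence $r+1>\xi_G(\gamma)$, and so

$$G'(r+2)=G(r+1)+\gamma\ge f(r+1)+\gamma\ge f'(r+2).$$

(b) For $x\le l-1$ and for $x\ge l+1$, the required inequality held at both $x$ and $x-1$ before the step, so it holds at $x$ afterwards. Consider $x=l$.

If $l'=l+1$, then $A(l-1)+\gamma\le G(l)$ by (4), and $A(l-1)\le G(l-1)$ by separation. Thus $A'(l)\le G'(l)$.

If $l'=l$, then $G(l)+1\le A(l-1)+\gamma$ by (4), and $G(l)+1\le A(l)$ by separation. Thus $G'(l)+1\le A'(l)$. □

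A cell *receives* every step, and it receives an addition at $z$ if it lies in $[z,\infty)$. A function *follows* a cell if it undergoes the operations that the cell receives, each linear function being added on its whole domain. A convex function that follows a cell stays convex.

We associate the following functions with a cell $X$. All of them follow $X$.

*The base function $F_X$.* For the initial cell and for a point just cut out, this is the restriction of $f$ to that point. The remaining parts of a cut cell inherit its base function.

The base function always fits its cell. Steps preserve this by Lemma 3.2(a), and cutting clearly does. For an addition at $z$, the base functions of $\{z-1\}$ and $\{z\}$ are infinite outside their cells, so they still fit. For any other cell, all points of $[l-1,r+1]\cap\operatorname{dom}f$ lie on the same side of $z-\tfrac12$, so the fit is again preserved. In particular, $f$ is convex on every cell.

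*The triple $(A,G,C)$.* These functions are initialized as the restrictions of $f$ to the left neighbor of $X$, to $X$, and to its right neighbor. Missing neighbors are omitted. The triple is initialized afresh, or *renewed*, after every step or addition in which $X$ is new or acquires a different neighbor. There are $O(N)$ triples in all.

The three functions always fit their respective cells, and $(A,G)$ and $(G,C)$ are separated at $l-1$ and $r$. This holds initially and is preserved by steps. If an addition at $z$ causes no renewal, then the three cells avoid $z-1$ and $z$. They therefore lie on the same side, and both properties are preserved.

Consequently, for $x\in\operatorname{dom}G$,

$$x\ge l\iff G(x)<A(x),\qquad x\le r\iff G(x)<C(x)+1.\tag{6}$$

By Lemma 3.2(b), this also holds immediately after a step that empties cells, before any renewal. If a neighbor is missing, the corresponding end of $X$ is that of $\operatorname{dom}G$.

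#### 3.3.3. Computation from histories

None of these functions is stored explicitly. Let *time* count the steps and additions performed so far. The *history* of a cell is the sequence of operations it has received, a new cell inheriting the history of the cell it came from.

Let $\lambda_X(x)=a_Xx+b_X$ be the sum of the linear functions in the history of $X$. If $g$ follows $X$, its *normalized* form $\hat g=g-\lambda_X$ is unchanged by additions. A step of slope $\gamma$ acts on $\hat g$ as a step of *reduced slope* $\hat\gamma=\gamma-a_X$, where $a_X$ is taken at the time of the step. Put

$$\Psi_X(\tau,u)=\sum_{\text{steps up to time }\tau}(u-\hat\gamma)^+.$$

If a convex function $g$ follows $X$ from time $\tau_0$ to time $\tau$, Lemma 3.1(b) gives

$$\hat g_\tau^*(u)=\hat g_{\tau_0}^*(u)+\Psi_X(\tau,u)-\Psi_X(\tau_0,u).\tag{7}$$

At every time, also $g^*(u)=\hat g^*(u-a_X)-b_X$.

A *history query* $(X,\tau,u)$ returns $\Psi_X(\tau,u)$ and the function $\lambda_X$ at time $\tau$. The cell may be a current or a former one, and $\tau$ may be any time in its history.

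All domains lie in $[0,nT]$. Each finite value of a function introduced above, normalized or not, is a signed sum of at most $nT$ step slopes and $O(N)$ values of the added linear functions. We can therefore fix $W=(NU)^{O(1)}$ so that all these values are less than $W/2-1$ in absolute value. We also take $W$ larger than $nT$ and than all $|\gamma|+|a_X|$. All finite differences then lie in $(-W,W)$, and the domain of each convex function $g$ is $[\xi_g(-W),\xi_g(W)]$.

**Lemma 3.3.** *With $\tilde O(1)$ history queries and $\tilde O(1)$ further time, we can evaluate $g$, $g^*$ and $\xi_g$, where $g$ is a base function at any time of its existence or a member of a current triple. Within the same bound we can find the ends of a cell or determine that it has just become empty.*

**Proof.** By Lemma 3.1(c), two values of $g^*$ give $\xi_g(u)$. For $x$ in the domain, binary search finds $u$ with $\xi_g(u)\le x\le\xi_g(u+1)$, and then $g(x)=ux-g^*(u)$. By (7), it thus suffices to evaluate $g^*$ at the time when $g$ was initialized.

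A base function starts as one point, whose time, position and value we record. A member of a triple starts as the restriction of a base function $F_Y$ to its cell $Y$. We record $Y$, the time, and the ends of $Y$ at that time. The conjugate of this restriction at $u$ is $ux-F_Y(x)$, where $x$ is the point of $Y$ nearest to $\xi_{F_Y}(u)$. This refers only to a base function, so no further recursion occurs.

The ends of a cell are found by binary search using (6). □

#### 3.3.4. Detection of empty cells

We must notice each empty cell at once, without examining all cells after every slide. Fix a triple of a cell $X=[l,r]$ that has two neighbors. In this subsection $A$, $G$ and $C$ are normalized by $\lambda_X$, and $\gamma$ denotes a reduced slope. Additions then have no effect, and (6) still holds.

A *probe* is a pair $(x,u)$ such that $x$ maximizes $ux-G(x)$. In a step it moves to $x'=x+[\gamma<u]$. We have $G'(x')\le G(x)+\gamma[\gamma<u]$, and therefore

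$$ux'-G'(x')\ge G^*(u)+(u-\gamma)^+=(G')^*(u).$$

Equality must hold. So $(x',u)$ is again a probe, and $G'(x')=G(x)+\gamma[\gamma<u]$.

For $H\in\{A,C+1\}$ and an integer $v\in[-W,W]$, define the *slack* of the probe by

$$\sigma_H(v)=vx-H^*(v)-G(x).$$

Then

$$G(x)<H(x)\iff\sigma_H(v)>0\text{ for some }v\in[-W,W].\tag{8}$$

Indeed, $vx-H^*(v)\le H(x)$ always holds, with equality for some $v\in[-W,W]$ if $x\in\operatorname{dom}H$. Outside that domain, one of $v=\pm W$ gives $vx-H^*(v)>W/2>G(x)$.

A step changes $\sigma_H(v)$ by

$$(v-\gamma)[\gamma<u]-(v-\gamma)^+=\begin{cases}-|v-\gamma|,&\min\{u,v\}\le\gamma<\max\{u,v\},\\0&\text{otherwise.}\end{cases}\tag{9}$$

Thus slacks never increase, and their decrease depends only on $u$, $v$ and $\gamma$. By (6) and (8), a probe to the left of $X$ stays to its left, and a probe to its right stays to its right.

A *guard* is a choice of a probe, $H$ and $v$ with positive slack. It *expires* at the first step after which its slack is non-positive. We *watch* a probe inside $X$ by keeping one guard for $A$ and one for $C+1$. While neither has expired, the probe lies in $X$, so $X$ is not empty.

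**Lemma 3.4.** *A probe inside $X$ can be kept under watch, until the triple is discarded or $X$ becomes empty, using $O(\log^2W)$ guards in total. The initialization and each expiry require $\tilde O(1)$ history queries and $\tilde O(1)$ further time.*

**Proof.** First fix the probe and $H$. Since $\sigma_H$ is concave, the set $I=\{v\in[-W,W]:\sigma_H(v)>0\}$ is an interval. By (9) it can only shrink. Place the guard at a median of $I$. When the guard expires, the new interval lies on one side of that median, so its size has at least halved. Thus $O(\log W)$ guards suffice until the probe leaves $X$.

It remains to choose $O(\log W)$ probes. Begin with the family

$$(\xi_G(u),u),\qquad -W\le u\le W.$$

By Lemma 3.1(b), these probes keep this form as they move. Their positions are non-decreasing in $u$, and none can re-enter $X$. Hence those inside $X$ form a shrinking interval of indices. We always watch a median one, and replace it only when it leaves $X$. This uses $O(\log W)$ probes.

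Suppose that none of this family lies in $X$, although $X\ne\emptyset$. Its extreme members are the ends of $\operatorname{dom}G$, so some $u$ satisfies

$$\xi_G(u)<l\le r<\xi_G(u+1).$$

We then switch to the family of all probes $(x,u)$ with $\xi_G(u)\le x\le\xi_G(u+1)$ at this moment. They have the same $u$, so they move together and always occupy consecutive integers. The first stays to the left of $X$ and the last stays to its right. Hence every point of $X$ is occupied by one of them from now on. Those inside $X$ again form a shrinking interval, and the median rule uses $O(\log W)$ further probes.

Each probe has position $\xi_G(u)$ plus a fixed offset. All the intervals above are found by binary search, using Lemma 3.3 and the concavity of $\sigma_H$. □

Since there are $O(N)$ triples, the whole computation uses $\tilde O(N)$ guards.

#### 3.3.5. The algorithm

**Compute-Start-Times**

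1. Start with the cell $\{0\}$, and keep the cells in a balanced tree in their order. Process the slides and additions of Section 3.3.1 by rules 2 and 3.
2. For a slide, advance to its end or to the next expiry, whichever comes first. Examine the cells with expired guards and delete those that are empty. Renew the affected triples, choose guards by Lemma 3.4, and continue the slide.
3. For an addition at $z$, locate $z-1$ and $z$ by binary search in the tree, computing the ends of the visited cells. Make the cuts, perform the addition, and renew the affected triples and their guards.
4. At the end, minimize $f$ on each cell $X$ by taking the point of $X$ nearest to $\xi_{F_X}(0)$. Trace the best point backwards as described below.

The ends of cells needed for a renewal are computed before the old triples are discarded.

To trace a step of slope $\gamma$ backwards, let $x\in X'$ and $\xi=\xi_{F_X}(\gamma)$. Take the predecessor $x$ if $x\le\xi$, and $x-1$ otherwise. By (5), this point lies in $X$. By Lemma 3.1(a) and the fact that $F_X$ fits $X$, it attains the minimum defining $f'(x)$.

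Steps of slope $\gamma$ do not change $\xi$. Hence the predecessor across a whole slide $(\gamma,L)$ is $x$ if $x\le\xi$, and $\max\{\xi,x-L\}$ otherwise. Across an addition, $x$ is unchanged and we pass to the cell from which $X$ came. The positions at the ends of the stages give a schedule of cost at most $\min f$, which is therefore optimal.

The algorithm makes $\tilde O(N)$ history queries in all. Apart from recording histories, answering these queries and finding expiries, it takes $\tilde O(N)$ time.

## 4. Efficient implementation

### 4.1. Rounds and blocks

Let $B=\lceil\sqrt N\rceil$. Divide the slides and additions into $O(B)$ *rounds* of at most $B$ operations. At the start of a round, divide the list of cells into $O(B)$ *blocks* of at most $B$ consecutive cells.

A new cell joins the block of the cell it came from. An addition at $z$ splits the block, if any, that has cells on both sides of $z-\tfrac12$. Throughout the round there are $O(B)$ blocks of $O(B)$ cells each, and all cells of a block have the same history within the round.

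Each block keeps a *log* with one entry for each slide or addition received in the round. When the block is split, its log is copied. The *key* $\kappa$ of a slide in a block is its slope minus the total slope of the additions that the block received earlier in the round. If $a$ is the value of $a_X$ at the start of the round, the reduced slope for $X$ is $\kappa-a$.

At the end of a round we make a sorted list of the keys in each log, with prefix sums of $L$ and $L\kappa$. Each cell keeps one pointer to a log for each round of its history. New cells copy these pointers, and former cells retain them.

A history query passes through the rounds in order, accumulating $\lambda_X$. A complete round contributes $\sum L(u+a-\kappa)^+$ to $\Psi_X$, which one binary search evaluates. For the round containing $\tau$ we scan the log. A history query thus takes $\tilde O(B)$ time.

### 4.2. How to find expiring guards

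We adapt the method of [4,8] to the losses in (9). A *dyadic interval* is an integer interval $[j2^i,(j+1)2^i-1]$. Only lengths $O(W)$ are needed. For a block and a dyadic interval $D=[d,e]$, consider three non-decreasing counters. A step with key $\kappa\in D$ increases them by

$$1,\qquad\kappa-d,\qquad e-\kappa,$$

respectively. Only increments matter, so a counter is created when a guard first needs it. The counters of a block are kept in a search tree.

By (9), a guard with parameters $u,v$ loses $|v+a-\kappa|$ when

$$\min\{u,v\}+a\le\kappa<\max\{u,v\}+a.$$

Split this range into $O(\log W)$ dyadic intervals. On each of them, either $v+a\le d$ or $v+a>e$. The loss is accordingly $(d-v-a)+(\kappa-d)$ or $(v+a-e)+(e-\kappa)$. The total loss of the guard is therefore a combination of the increments of at most $k=O(\log W)$ counters, with positive integer weights $w_i$.

To *install* a guard with current slack $\sigma>0$, give its $i$th counter the threshold

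$$\text{current value}+\lceil\sigma/(kw_i)\rceil.$$

Each counter keeps its thresholds in a heap. Installing or removing a guard, or reading its slack from the counters, takes $\tilde O(1)$ time.

While none of its thresholds is reached, the guard has lost less than $\sigma$ and has not expired. Reaching a threshold is an *alarm*. We then remove the guard and read its slack. If the slack is still positive, we install the guard again. Otherwise it has expired at this very step.

An alarm reduces the slack to at most $(1-1/k)\sigma$. Slacks are non-increasing integers of size $O(W^2)$, so each guard causes $O(\log^2W)$ alarms. This remains true if it is also reinstalled for other reasons. There are thus $\tilde O(N)$ alarms in total.

During a slide, only $O(\log W)$ counters change in each block, each at a constant rate per step. Their smallest thresholds give, by division, the number of steps until the next alarm. We can therefore advance all blocks to the next alarm, or to the end of the slide, in $\tilde O(1)$ time per block, however many steps this covers.

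### 4.3. Time complexity

**Proof of Theorem 3.3.** Correctness was shown in Section 3.3. The costs are as follows.

1. There are $\tilde O(N)$ history queries, each taking $\tilde O(B)$ time.
2. There are $\tilde O(N)$ advances, since each ends at an alarm or at the end of a slide. Each takes $\tilde O(B)$ time.
3. An addition updates $O(B)$ logs, copies $O(1)$ logs and pointer lists, and reinstalls the guards of at most one block. This takes $\tilde O(B)$ time.
4. A change of round sorts the logs, forms new blocks, extends all pointer lists and reinstalls all guards. This takes $\tilde O(N)$ time and happens $O(B)$ times.

The total is $\tilde O(N^{3/2})$.

If $n<\sqrt N$, we instead take the $n$ stages of (2) as the rounds. In a stage, all slides precede all additions. During the slides, all cells can therefore form a single block, and an advance takes $\tilde O(1)$ time.

The additions of a stage are performed together. We first locate and make all their cuts. Since the additions are ordered by $z$, each cell receives an initial segment of them, and one scan of the list of cells records the length of this segment for every cell. We then renew the affected triples. The argument of Section 3.3.2 applies unchanged, and no guard expires during additions.

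The slides of a stage are already sorted by slope. Hence prefix sums over its slides and over its additions give the contribution of a stage to a history query in $\tilde O(1)$ time, even when $\tau$ lies within a slide. A history query now takes $\tilde O(n)$ time, and scanning the cells and reinstalling the guards take $\tilde O(N)$ time per stage. The total is $\tilde O(Nn)$.

In both versions, every number used is bounded by a polynomial in $N$ and $W$. □

## 5. Conclusion

For OSTP with general piecewise linear time window costs and convex piecewise linear traveling time costs, we reduced the cubic worst-case bound of [5] to $\tilde O(N^{3/2})$ for integral data and to $O(N^2\log^2N)$ for real data. Any smaller exponent for integral data would give a truly subcubic algorithm for negative triangle detection.

The subquadratic algorithm bisects numerical ranges, so it is not strongly polynomial. We leave open whether the exponent $3/2$ can be attained for real data. We have not studied the practical performance of the algorithms within local search.

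## Appendix A. Proof of Lemma 2.1

By lower semicontinuity, each cost function is the pointwise minimum of its finite pieces extended to their closed intervals. Choosing one such piece for every function gives a linear program, and the optimal value of OSTP is the least optimal value of these finitely many programs.

Each program has a non-negative objective on its feasible region, and this region lies in $s\ge0$. If it is feasible, it therefore has an optimal vertex. At a vertex, $n$ linearly independent constraints are tight, each fixing some $s_h-s_0$ or $s_h-s_{h-1}$ at a breakpoint. These constraints form a spanning tree on $\{0,\dots,n\}$. Since $s_0=0$, every $s_h$ is a signed sum of at most $n$ breakpoints. Both claims follow. □
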